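# EXCEPTIONAL SETS IN THE SUBGRADIENT CRITERION FOR MONOTONICITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Clarke, Stern and Wolenski proved that a lower semicontinuous function on an open convex subset of a Hilbert space is nonincreasing along a cone if and only if its proximal subgradients lie in the polar cone. They asked which exceptional sets can be allowed. Assuming that the function is continuous wherever the subgradient condition fails, we characterize the sets that can be allowed for a given ray, and those that can be allowed for all cones simultaneously. A $G_\delta$ set is of the latter kind exactly when, in each direction, a generic line meets it in a countable set. We also characterize the corresponding sets for continuous functions, and for the Dini derivate in a fixed direction. Dini criteria whose directions vary from point to point are shown to allow every countable set of continuity points.

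## 1. Introduction.

A continuous function on the line is nonincreasing as soon as its lower right Dini derivate is nonpositive outside a countable set; see Saks [16, Chapter VI]. The subgradient criteria of nonsmooth analysis apply in any dimension, but they impose a hypothesis at every point. In [5, Remark 4.2], Clarke, Stern and Wolenski left open the problem of admitting exceptional sets in their multidimensional results. Our aim is to determine the sets that their monotonicity theorem admits.

Let $H\neq\{0\}$ be a real Hilbert space, $U\subset H$ a nonempty open convex set, and $f:U\to(-\infty,\infty]$ lower semicontinuous. A vector $\xi$ is a *proximal subgradient* of $f$ at $x\in\operatorname{dom}f$ if, for some $\sigma>0$,
$$f(z)\ge f(x)+\langle \xi,z-x\rangle-\sigma\|z-x\|^2$$
for all $z$ near $x$. These vectors form the set $\partial^\pi f(x)$, which is empty when $f(x)=\infty$. Given a cone $K$, we call $f$ *$K$-nonincreasing* if $f(z)\le f(x)$ whenever $x,z\in U$ and $z-x\in K$. By [5, Theorem 3.2], this holds if and only if
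$$\partial^\pi f(x)\subset K^*:=\{\xi:\langle\xi,v\rangle\le0\ \ \forall v\in K\}\tag{1.1}$$
for every $x\in U$.

Suppose that (1.1) is known only outside a set $E$. Some continuity must then be assumed, as is shown by a function equal to $0$ at one point and to $1$ elsewhere. We assume it only at the points where (1.1) fails.

The case $H=\mathbb R$, $K=[0,\infty)$ suggests what to expect. If $f$ has a positive subgradient at a continuity point $a$, then $f$ is not nonincreasing on any interval $(a,a+\delta)$. Each such interval therefore contains another point where (1.1) fails. Hence $E$ can be ignored if each of its nonempty subsets has a point isolated from the right, that is, if $E$ is *right scattered* (see Freiling [9]).

We introduce a form of this property for a direction $v$ in $H$, and prove that it is both necessary and sufficient. Under the stated continuity assumption, $E$ can be ignored for the ray through $v$ exactly when it is "$v$-scattered". It can be ignored for all cones exactly when it is $v$-scattered for all $v$ (Theorem 3.2). The case $E=\emptyset$ is the theorem of [5]. Once the condition has been identified, its sufficiency is a short deduction from that theorem. Necessity requires functions whose offending subgradients are confined to a given set. For a single cone other than a ray we obtain only sufficient conditions.

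The criterion of [5] has been extended to other subdifferentials and to Banach spaces (Aussel, Corvellec and Lassonde [2], Mordukhovich [15]), and to monotonicity along trajectories [6]. These extensions keep a hypothesis at every point. On the line, the examples of Benoist [3], Borwein, Girgensohn and Wang [4], and Góra and Stern [10] have proximal subgradients only on a countable dense set. Thus the classical allowance for countable sets cannot hold for (1.1).

Positive results are known for related problems. Craig, Feinstein and Patrick [7] showed that the removable sets for pointwise Lipschitz bounds on the line are those with no perfect subset. Harvey and Lawson [11] treat closed removable sets for viscosity inequalities. Leobacher and Steinicke [12] give a sufficient condition, permeability, for removing a set from an intrinsic Lipschitz condition. We know of no earlier characterization for (1.1), even on the line.

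Preliminary results, including the basic construction, are in §2. The main theorem and its explicit form for $G_\delta$ sets are in §3. In §4 we find the larger class of sets appropriate to continuous functions. In §5 we treat Dini derivates, for which countable exceptional sets of continuity points are allowed in every dimension.

## 2. Preliminaries.

Write $\underline Df(x;v)=\liminf_{t\downarrow0}(f(x+tv)-f(x))/t$. We use the following result, which combines Theorem 3.2 and Corollaries 3.3 and 3.4 of [5].

THEOREM 2.1 (CLARKE–STERN–WOLENSKI). *For a lower semicontinuous $f:U\to(-\infty,\infty]$ and a cone $K$, the following are equivalent:*

*(a) $f$ is $K$-nonincreasing;*

*(b) $f$ is $\overline{\operatorname{co}}(K)$-nonincreasing;*

*(c) $\partial^\pi f(x)\subset K^*$ for all $x\in U$;*

*(d) $\underline Df(x;v)\le0$ for all $x\in\operatorname{dom}f$ and $v\in K$.*

From now on $v$ denotes a unit vector, and *$v$-nonincreasing* refers to the ray through $v$. We put $Y=v^\perp$ and write $(t,y)$ for $tv+y$, where $y\in Y$. The sections of a set $A\subset H$ are $A_y=\{t:(t,y)\in A\}$. The letters $I,J,J'$ denote nonempty bounded open intervals, called *rational* if their endpoints are. Closures of subsets of $H$ are taken in $H$.

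DEFINITION 2.2. The *derived set of $A$ in the direction $v$*, denoted $A^v$, consists of the points $a\in H$ with the following property: for every $\delta>0$, the segment $x+(0,\delta)v$ meets $A$ for all $x$ in some neighborhood of $a$.

Let $Z_A(I)$ be the closure in $Y$ of $\{y:A_y\cap I\ne\emptyset\}$.

LEMMA 2.3. *A point $(t,y)$ belongs to $(\bar A)^v$ if and only if for each $\delta>0$ there is a rational $I$ with $\bar I\subset(t,t+\delta)$ and $y\in\operatorname{int}Z_A(I)$.*

PROOF. If $y'\in Z_A(I)$, then $(\bar A)_{y'}$ meets $\bar I$, since $\bar I$ is compact. This gives the "if" part.

Conversely, let $(t,y)\in(\bar A)^v$ and $\delta>0$. For some $\eta\in(0,\delta/3)$ and all $y'$ near $y$, the segment $(t+\eta,y')+(0,\delta/3)v$ meets $\bar A$. Choose a rational $I\supset(t+\eta,t+\eta+\delta/3)$ with $\bar I\subset(t,t+\delta)$. Since $I$ is open, all these $y'$ lie in $Z_A(I)$. ∎

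To a lower semicontinuous $f$ on $U$ we attach the sets
$$B_v(f)=\{x:\langle\xi,v\rangle>0\text{ for some }\xi\in\partial^\pi f(x)\},$$
$$R_v(f)=\{x\in\operatorname{dom}f: f(x+sv)>f(x)\text{ for arbitrarily small }s>0\}.$$
By Theorem 2.1, $f$ is $v$-nonincreasing if and only if $B_v(f)=\emptyset$.

LEMMA 2.4. *Let $B=B_v(f)$ and $R=R_v(f)$. Then $B\subset R\subset\bar B$. Every point of $R$ at which $f$ is continuous belongs to $R^v$.*

PROOF. The subgradient inequality gives $B\subset R$. If an open ball in $U$ misses $B$, then $f$ is $v$-nonincreasing on it by Theorem 2.1, so the ball misses $R$. Hence $R\subset\bar B$.

Let $f$ be continuous at $x\in R$, and let $\delta>0$. Choose $s\in(0,\delta)$ and $c$ with $f(x)<c<f(x+sv)$. There is an open ball $W$ about $x$ such that $W+[0,s]v\subset U$, $f<c$ on $W$, and $f>c$ on $W+sv$. For $z\in W$, lower semicontinuity provides a largest $t\in[0,s]$ with $f(z+tv)\le c$. Then $0<t<s$ and $z+tv\in R$. ∎

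The next construction adapts the Takagi–van der Waerden series. Sums of distances to nested nets were used by Ferrera and Gómez Gil [8] to confine subgradients to a dense set. Here the function must also be monotone off a prescribed closed set, which may force the terms to be non-Lipschitz. We compensate by changing the metric at every step.

For a closed set $F\subset H$, let $\mathcal A(F)$ be the class of continuous $g:H\to\mathbb R$ such that, for each $y$, $g(\cdot,y)$ is nonincreasing on every interval disjoint from $F_y$. Membership is a local property, and it is preserved by positive linear combinations and uniform limits.

PROPOSITION 2.5. *Let $F$ be closed and $D\subset H$ nonempty. Assume:*

*(W) For each $a\in D$ and each continuous $\varphi:H\to[0,\infty)$ with $\varphi(a)=0$, there is $w\in\mathcal A(F)$ with $w(a)=0$ and $\min\{\varphi,1\}\le w\le1$.*

*Then there are $g\in\mathcal A(F)$, with $0\le g\le1$, and a nonempty $N\subset D$ such that:*

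*(a) $\partial^\pi g(a)=H$ for every $a\in N$;*

*(b) every $x\in\bar D\setminus N$ is the limit of points $a_k\in N$ satisfying $g(a_k)\le g(x)-k\|a_k-x\|$.*

PROOF. Put $r_k=2^{-k-1}/(k+1)$ and $N_0=\emptyset$. We define sets $N_k\subset D$ and functions $h_k\in\mathcal A(F)$ recursively for $k\ge1$. At step $k$, let
$$\rho_k(x,z)=\|x-z\|+\sum_{1\le j<k}|h_j(x)-h_j(z)|.$$
These metrics increase with $k$ and induce the norm topology. Choose $N_k\supset N_{k-1}$ maximal among the subsets of $D$ whose distinct points are at $\rho_k$-distance at least $r_k$. This is possible because $N_{k-1}$ is such a subset.

For $a\in N_k$, let $w_{k,a}$ be given by (W) for $\varphi=3\rho_k(\cdot,a)/r_k$, and set
$$h_k=2^{-k}\inf_{a\in N_k}w_{k,a}.$$
The function $w_{k,a}$ equals $1$ outside $O_{k,a}=\{x:\rho_k(x,a)<r_k/3\}$. An open $\rho_k$-ball of radius $r_k/6$ meets at most one of the sets $O_{k,a}$. Thus $h_k$ agrees locally with a constant or with one of the functions $2^{-k}w_{k,a}$, and $h_k\in\mathcal A(F)$.

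Let $g=\sum_kh_k$ and $N=\bigcup_kN_k$. If $a\in N_k$, then $h_j(a)=0$ for all $j\ge k$. Since every $h_j$ is nonnegative,
$$g(x)-g(a)\ge h_k(x)-\rho_k(x,a)\qquad(x\in H,\ a\in N_k).\tag{2.1}$$
For $x\in O_{k,a}$ we have $h_k(x)\ge3\cdot2^{-k}\rho_k(x,a)/r_k\ge(k+1)\rho_k(x,a)$. Hence (2.1) gives
$$g(x)-g(a)\ge k\|x-a\|.\tag{2.2}$$
Each $a\in N$ lies in $N_k$ for all large $k$, so (a) follows.

Now let $x\in\bar D$ and $k\ge1$. If $x$ lies in some $O_{k,a}$, take $a_k=a$. Otherwise $h_k(x)=2^{-k}=2(k+1)r_k$, and maximality provides $a_k\in N_k$ with $\rho_k(x,a_k)<2r_k$. In both cases $\|x-a_k\|<2r_k$, and (2.1) yields (2.2) with $a=a_k$. This proves (b). ∎

Observe that the inequality in (b) rules out any proximal subgradient at $x$.

## 3. Exceptional sets for lower semicontinuous functions.

DEFINITION 3.1. A set $A$ is *$v$-crowded* if $A\subset(\bar A)^v$. A set is *$v$-scattered* if it has no nonempty $v$-crowded subset.

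Our main result assumes no regularity of the exceptional set and no separability of $H$.

THEOREM 3.2. *Let $K\subset H$ be a cone and let $E\subset U$. The following are equivalent.*

*(a) $E$ is $v$-scattered for every unit vector $v\in K$.*

*(b) For every cone $L\subset K$, every lower semicontinuous $f:U\to(-\infty,\infty]$ satisfying*
$$\partial^\pi f(x)\not\subset L^*\ \Longrightarrow\ x\in E\text{ and }f\text{ is continuous at }x\tag{3.1}$$
*is $L$-nonincreasing on $U$.*

PROOF. Assume (a) and (3.1), and let $v\in L$ be a unit vector. The set $B=B_v(f)$ lies in $E$ and consists of continuity points. Lemma 2.4 gives
$$B\subset R_v(f)^v\subset(\bar B)^v.$$
Thus $B$ is $v$-crowded, and hence empty. So $f$ is $v$-nonincreasing for every unit $v\in L$, which is (b).

Now suppose that $E$ contains a nonempty $v$-crowded set $A$, where $v\in K$, and put $S=\bar A$. Condition (W) is trivial for $F=H$. Let $g$ and $N$ be given by Proposition 2.5 with $F=H$ and $D=A$. Call $t\ge0$ *admissible* for $x$ if $x+[0,t)v$ misses $S$, and define
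$$f(x)=\sup\{g(x+tv):t\text{ is admissible for }x\}.$$
Then $g\le f\le1$ on $H$, and $f=g$ on $S$. In particular, $f$ is lower semicontinuous at each point of $S$.

For $x\notin S$, continuity of $g$ allows us to restrict the supremum to those $t$ for which the compact segment $x+[0,t]v$ misses $S$. Each such $t$ remains admissible near $x$. Thus $f$ is lower semicontinuous on $H$.

Let $a\in A$ and $\delta>0$. Since $a\in S^v$, all admissible values for points near $a$ are less than $\delta$. It follows that $\limsup_{x\to a}f(x)\le g(a)$. Therefore $f$ is continuous at each point of $A$.

We now compute $B_v(f)$.

- Let $x\notin S$, and let $s>0$ be so small that $x+[0,s]v$ misses $S$. If $t$ is admissible for $x+sv$, then $s+t$ is admissible for $x$. Hence $f(x+sv)\le f(x)$, and $x\notin B_v(f)$.
- If $x\in S\setminus N$, then $\partial^\pi f(x)=\emptyset$ by Proposition 2.5(b), because $f=g$ on $S$.
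- If $x\in N$, then $\partial^\pi f(x)=H$ by Proposition 2.5(a), because $f\ge g$ with equality at $x$.

So $B_v(f)=N$, a nonempty subset of $A$. The restriction of $f$ to $U$ satisfies (3.1) for the ray $L$ through $v$, but is not $L$-nonincreasing. ∎

COROLLARY 3.3. *Let $f:U\to(-\infty,\infty]$ be lower semicontinuous and let $E\subset U$.*

*(a) Suppose that $K$ lies in the closed convex cone generated by those unit vectors $v\in K$ for which $E$ is $v$-scattered. If (3.1) holds with $L=K$, then $f$ is $K$-nonincreasing.*

*(b) Suppose that $E$ is $v$-scattered for every $v$, that $\operatorname{dom}f\neq\emptyset$, and that $C\ge0$. If proximal subgradients of norm greater than $C$ occur only at continuity points belonging to $E$, then $f$ is Lipschitz of rank $C$. For $C=0$ it is constant.*

PROOF. For (a), apply Theorem 3.2 to each of the indicated rays, and then use Theorem 2.1(b). For (b), apply Theorem 3.2 to $f-C\langle v,\cdot\rangle$ for each $v$. This gives $f(x+tv)\le f(x)+Ct$ whenever $t\ge0$ and both points lie in $U$. ∎

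For $G_\delta$ sets, and in particular for closed sets, the condition can be read off from the sections.

THEOREM 3.4. *Let $E\subset H$ and $M=\{y\in Y:E_y\text{ is uncountable}\}$. If $E$ is $v$-scattered, then $M$ is meager in $Y$. The converse holds when $E$ is a $G_\delta$ set.*

PROOF. Suppose that $M$ is not meager. For rational $I$, let $M_I$ be the set of $y$ for which $E_y\cap I$ is uncountable. Let $O_I$ be the union of the open subsets of $Y$ in which $M_I$ is meager. The set $M_I\cap O_I$ is meager by the Banach category theorem [13, Theorem 8.29], and the boundary of $O_I$ is nowhere dense. Hence $Q=\bigcup_I(M_I\cap\bar O_I)$ is meager. Put
$$A=\{(t,y)\in E: y\notin Q,\ E_y\cap(t,t+\delta)\text{ is uncountable for all }\delta>0\}.$$
All but countably many points of a subset of $\mathbb R$ are condensation points of it from the right. Thus $E_y\setminus A_y$ is countable for $y\notin Q$. Consequently $A\neq\emptyset$ and $M_I\setminus Q\subset Z_A(I)$.

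Given $(t,y)\in A$ and $\delta>0$, choose a rational $I$ with $\bar I\subset(t,t+\delta)$ and $y\in M_I$. Since $y\notin Q$, some open ball about $y$ misses $O_I$. The set $M_I$ is nonmeager in every nonempty open part of this ball, so $M_I\setminus Q$ is dense in it. Therefore $y\in\operatorname{int}Z_A(I)$. By Lemma 2.3, $A$ is $v$-crowded.

For the converse, let $E=\bigcap_nG_n$ with $G_n$ open, and let $A\subset E$ be nonempty and $v$-crowded. For rational $I$, let $\Omega(I,n)$ consist of all $y\notin Z_A(I)$, together with all $y$ for which there are rational $J,J'$ such that
$$\bar J\cap\bar J'=\emptyset,\qquad \bar J\cup\bar J'\subset I\cap(G_n)_y,\qquad y\in Z_A(J)\cap Z_A(J').\tag{3.2}$$

We claim that $\Omega(I,n)$ has dense interior. Since $Z_A(I)$ is closed, it suffices to consider a nonempty open $V\subset Z_A(I)$. Choose $(t,y)\in A$ with $t\in I$ and $y\in V$. Choose $\delta>0$ with $(t,t+\delta)\subset I\cap(G_n)_{y'}$ for all $y'$ near $y$. Two applications of Lemma 2.3 give rational $J,J'$ with $\bar J\subset(t,t+\delta)$ and $\bar J'\subset(t,\inf J)$, such that $y$ is interior to $Z_A(J)\cap Z_A(J')$. Then (3.2) holds throughout a neighborhood of $y$, which proves the claim.

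The intersection $\Omega$ of all the sets $\Omega(I,n)$ is therefore residual. By Lemma 2.3, $Z_A(I)$ has nonempty interior for some rational $I$, so $\Omega\cap Z_A(I)$ is not meager. Fix $y$ in this set. Repeated use of (3.2) produces a binary tree of nested compact intervals, those of level $n$ being disjoint and contained in $(G_n)_y$. Distinct branches give distinct points of $E_y$. Hence $y\in M$, and $M$ is not meager. ∎

For example, a $G_\delta$ set covered by countably many closed hyperplanes is $v$-scattered for every $v$. In infinite dimensions, so is a $G_\delta$ set covered by countably many compact sets. The $G_\delta$ hypothesis cannot be dropped, since every dense subset of $U$ is $v$-crowded.

Recall that a set is *scattered* if each of its nonempty subsets has an isolated point.

COROLLARY 3.5. *For $H=K=\mathbb R$, statement (b) of Theorem 3.2 holds if and only if $E$ is scattered.*

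PROOF. A set is $1$-crowded, respectively $(-1)$-crowded, exactly when none of its points is isolated from the right, respectively from the left. A scattered set has no nonempty subset of either kind.

Conversely, let $D\subset E$ be nonempty and without isolated points. Let $D_+$ consist of the points of $D$ that are not isolated in $D$ from the right. If $D_+$ is dense in $D$, it is $1$-crowded. Otherwise some open interval $I$ meets $D$ and misses $D_+$, and then $D\cap I$ is $(-1)$-crowded. ∎

## 4. Exceptional sets for continuous functions.

The counterexample constructed in §3 may be discontinuous at points where (1.1) holds. If such functions are excluded, more sets can be ignored.

DEFINITION 4.1. A set $P$ is *strongly $v$-crowded* if $P\subset P^v$. A set $E$ is *weakly $v$-scattered* if there is no nonempty strongly $v$-crowded set $P$ in which $E\cap P$ is dense.

For such a set $P$, the set $E\cap P$ would be $v$-crowded. So every $v$-scattered set is weakly $v$-scattered.

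THEOREM 4.2. *Let $K\subset H$ be a cone and let $E\subset U$. The following are equivalent.*

*(a) $E$ is weakly $v$-scattered for every unit vector $v\in K$.*

*(b) Let $L\subset K$ be any cone, and let $f:U\to(-\infty,\infty]$ be lower semicontinuous and continuous at each point of $U\cap\bar E$. If $\partial^\pi f(x)\subset L^*$ for all $x\in U\setminus E$, then $f$ is $L$-nonincreasing.*

*(c) The assertion in (b) holds for continuous $f:U\to\mathbb R$.*

The proof needs Cantor-type functions on the sections of $P$ that depend continuously on $y$. This is akin to the existence of continuous families of atomless measures on the fibers of an open map, studied by Ageev and Tymchatyn [1]. We give a direct argument.

LEMMA 4.3. *Let $P$ be strongly $v$-crowded, $a=(t_0,y_0)\in P$, and $\delta>0$. There is a continuous $u:H\to[0,1]$ such that:*

*(a) $u(a)=0$, and $u(t,y)=1$ whenever $\max\{|t-t_0|,\|y-y_0\|\}\ge\delta$;*

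*(b) for each $y$, $u(\cdot,y)$ is nonincreasing on every interval disjoint from $\overline{P_y}$.*

PROOF. Since $P\subset P^v$, each set $V_I=\{y:P_y\cap I\neq\emptyset\}$ is open, and no section $P_y$ has an isolated point. Hence $V_I$ is covered by the open sets $V_J\cap V_{J'}$, where $J,J'$ are disjoint subintervals of $I$, each of at most half its length. For each nonempty $V_I$, fix a locally finite continuous partition of unity $(\lambda^I_{J,J'})$ on $V_I$ subordinate to this cover.

Consider the families $q=(q_I)$ of continuous functions $q_I:\mathbb R\times V_I\to[0,1]$ such that $q_I=0$ for $t\le\inf I$ and $q_I=1$ for $t\ge\sup I$. They form a nonempty complete metric space under the distance $\sup_I\|q_I-\tilde q_I\|_\infty$. Define a map $\Phi$ of this space into itself by
$$(\Phi q)_I(t,y)=\sum_{J,J'}\lambda^I_{J,J'}(y)\,\frac{q_J(t,y)+q_{J'}(t,y)}2,$$
each term being zero for $y\notin V_J\cap V_{J'}$. The difference $q_J-\tilde q_J$ vanishes unless $t\in J$, and $J\cap J'=\emptyset$. Thus $\Phi$ is a contraction with constant $1/2$. Let $q$ be its fixed point.

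Fix $y\in V_I$. Iterating the identity $q=\Phi q$ a total of $n$ times expresses $q_I(\cdot,y)$ as a finite convex combination of functions $q_J(\cdot,y)$. Here each $J$ meets $P_y$ and has length at most $2^{-n}$ times that of $I$. Each of these functions is constant on either side of $J$. Since $n$ is arbitrary, $q_I(\cdot,y)$ is locally constant off $\overline{P_y}$.

We may assume that $a=(0,0)$. Let $I=(0,\delta)$. Since $a\in P^v$, we have $0\in V_I$. Choose $\eta\in(0,\delta]$ so that $V_I$ contains the closed ball of radius $\eta$ about $0$. Set
$$u(t,y)=\min\Big\{1,\ \frac{\max\{-t,0\}}{\delta}+\frac{\|y\|}{\eta}+q_I(t,y)\Big\}\qquad(\|y\|\le\eta),$$
and $u(t,y)=1$ for $\|y\|\ge\eta$. This function has the required properties. ∎

PROOF OF THEOREM 4.2. Assume (a), let $f$ and $L$ be as in (b), and let $v\in L$ be a unit vector. Then $B_v(f)\subset E$. By Lemma 2.4, $R=R_v(f)$ lies in $U\cap\bar E$ and so consists of continuity points. The same lemma shows that $R\subset R^v$ and that $E\cap R$ is dense in $R$. Hence $R=\emptyset$, and (b) follows. Clearly (b) implies (c).

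Suppose that (a) fails for some $v\in K$, with $P$ as in Definition 4.1. We verify (W) for $F=\bar P$ and $D=E\cap P$. Given $a$ and $\varphi$, Lemma 4.3 provides functions $u_n\in\mathcal A(F)$, with values in $[0,1]$, such that $u_n(a)=0$ and $u_n=1$ wherever $\varphi>2^{-n}$. Put $w=\sum_{n\ge1}2^{-n}u_n$. If $\varphi(x)>0$ and $m\ge1$ is least with $\varphi(x)>2^{-m}$, then
$$w(x)\ge2^{1-m}\ge\min\{\varphi(x),1\}.$$
Thus (W) holds.

Let $g$ and $N$ be given by Proposition 2.5. Since $g\in\mathcal A(F)$, the set $B_v(g)$ lies in $F=\bar D$. Parts (a) and (b) of that proposition then give $B_v(g)=N$, a nonempty subset of $E$. So $g|_U$ violates (c) for the ray through $v$. ∎

The following simple test corresponds to the familiar argument along paths that meet the exceptional set in a countable set; compare [12].

COROLLARY 4.4. *If $(\bar E)_y$ is countable for a dense set of $y\in Y$, then $E$ is weakly $v$-scattered. In $\mathbb R^n$, this holds for every $v$ when $\bar E$ has $\sigma$-finite $(n-1)$-dimensional Hausdorff measure.*

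PROOF. Let $P\subset\bar E$ be nonempty and strongly $v$-crowded. The set $\{y:P_y\neq\emptyset\}$ is nonempty and open. For each of its points, $\overline{P_y}$ is a nonempty perfect subset of $(\bar E)_y$. This proves the first assertion. The second follows because a set of finite $(n-1)$-dimensional measure meets almost every line parallel to $v$ in a finite set [14, Theorem 7.7]. ∎

EXAMPLE 4.5. The classes in Theorems 3.2 and 4.2 differ, even among closed subsets of the plane. Let $h:\mathbb R\to\mathbb R$ be Lipschitz and monotone on no interval, and let $\Gamma$ be its graph. By Corollary 4.4, $\Gamma$ is weakly $v$-scattered for every $v$.

Let $T_n$ be the open set of those $t$ for which $h(s)<h(t)<h(s')$ for some $s,s'\in(t,t+1/n)$. Every interval contains points $t_1<t_2<t_3$ with $h(t_2)$ strictly above, or strictly below, both $h(t_1)$ and $h(t_3)$. Some $t\in(t_1,t_2)$ then has $h(t)$ strictly between $h(t_2)$ and $h(t_3)$. Hence $T_n$ is dense.

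The part $A$ of $\Gamma$ lying over $\bigcap_nT_n$ is therefore dense in $\Gamma$. For $v=(1,0)$, the intermediate value theorem gives $A\subset\Gamma^v$. So $\Gamma$ is not $v$-scattered in this direction.

## 5. Dini derivates and countable exceptional sets.

Strongly crowded sets also determine the answer for the derivate in a fixed direction. On the line, condition (a) below says that $E$ contains no nonempty perfect set, which is the classical condition and the one found in [7].

THEOREM 5.1. *For $E\subset U$ and a unit vector $v$, the following are equivalent.*

*(a) There is no nonempty strongly $v$-crowded set $P$ with $\overline{P_y}\subset E_y$ for all $y\in Y$.*

*(b) A lower semicontinuous $f:U\to(-\infty,\infty]$ is $v$-nonincreasing whenever each $x\in\operatorname{dom}f$ with $\underline Df(x;v)>0$ is a continuity point belonging to $E$.*

*If (a) fails, then (b) fails for a continuous function.*

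PROOF. If such a set $P$ exists, apply Lemma 4.3 at a point $a\in P$, with $\delta$ so small that $a+\delta v\in U$. Then $\underline Du(x;v)\le0$ off $E$, although $u(a)<u(a+\delta v)$.

Conversely, let $f$ satisfy the hypothesis in (b) without being $v$-nonincreasing. By Theorem 2.1, $\underline Df(\cdot\,;v)$ is positive at some point, which we take to be the origin. Choose $\varepsilon,b>0$ and $c$ so that $g(t,y)=f(t,y)-\varepsilon t$ satisfies $g(0,0)<c<g(b,0)$. Choose an open ball $V$ about $0$ in $Y$ with $[0,b]\times V\subset U$ and $g(b,\cdot)>c$ on $V$. Define
$$P=\{(t,y)\in(0,b)\times V:\ g(t,y)<c,\ \ g(s,y)>g(t,y)\text{ for }t<s\le b\}.$$
We use the following observation twice.

$(*)$ Suppose that $(t,y)\in[0,b)\times V$ and that $g<c'<c$ near $(t,y)$. Then the largest $s\in[t,b]$ with $g(s,y)\le c'$ satisfies $s>t$ and $(s,y)\in P$.

Since $g$ is continuous at the origin, $(*)$ shows that $P\neq\emptyset$.

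Let $t\in\overline{P_y}$. Lower semicontinuity gives $g(t,y)\le c$, so that $t<b$. It also gives $g(s,y)\ge g(t,y)$ for $t<s\le b$. Hence $\underline Df((t,y);v)\ge\varepsilon$, and $(t,y)$ is a continuity point belonging to $E$.

Finally, let $(t,y)\in P$ and $0<\delta<b-t$. Choose $c'<c$ with
$$g(t,y)<c'<\min\{g(s,y):t+\delta/2\le s\le b\}.$$
For $(t',y')$ close to $(t,y)$, continuity gives $g<c'$ near $(t',y')$. Lower semicontinuity and compactness give $g(\cdot,y')>c'$ on $[t+\delta/2,b]$. By $(*)$, $P_{y'}$ meets $(t',t+\delta/2)$, which lies in $(t',t'+\delta)$ once $|t'-t|<\delta/2$. Thus $P\subset P^v$, and (a) fails. ∎

In Corollaries 3.5 and 3.8 of [5], the directions in which the derivate is tested depend on the point, so one cannot argue along lines. To admit countable exceptional sets there, we enlarge the proximal subgradient.

DEFINITION 5.2. For $x\in\operatorname{dom}f$, let $\partial^+f(x)$ be the set of proximal subgradients at $x$ of the truncated function $\max\{f,f(x)\}$.

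This set contains $\partial^\pi f(x)$, and directly from the definition,
$$\langle\xi,w\rangle\le\max\{0,\underline Df(x;w)\}\qquad(\xi\in\partial^+f(x),\ w\in H).\tag{5.1}$$
The next theorem restricts the image of part of the exceptional set. On the line, this idea goes back to Zygmund; see [16, Chapter VI, §7].

THEOREM 5.3. *Let $f:U\to(-\infty,\infty]$ be lower semicontinuous and let $r\ge0$. Let $E_1,E_2\subset\operatorname{dom}f$ consist of continuity points, where $f(E_1)$ has Lebesgue measure zero and $E_2$ is $v$-scattered. Suppose that*
$$\langle\xi,v\rangle\le r\quad\text{for all }x\in\operatorname{dom}f\setminus(E_1\cup E_2)\text{ and }\xi\in\partial^+f(x).$$
*Then $f(x+tv)\le f(x)+rt$ whenever $t\ge0$ and $x,x+tv\in U$.*

PROOF. Suppose instead that $f(x)+rt<\beta\le f(x+tv)$ with $\beta$ finite. Choose a compact set $G\subset(f(x),\beta)\setminus f(E_1)$ of Lebesgue measure $|G|>rt$. Put $h(s)=|G\cap(-\infty,s]|$ and $h(\infty)=|G|$. Since $h$ is continuous and nondecreasing, $h\circ f$ is lower semicontinuous.

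If $z\in E_1$ or $f(z)=\infty$, then $h\circ f$ is constant near $z$, and its only proximal subgradient there is $0$. For any $z\in\operatorname{dom}f$ and $z'\in U$,
$$h(f(z'))-h(f(z))\le\max\{f(z'),f(z)\}-f(z),$$
so $\partial^\pi(h\circ f)(z)\subset\partial^+f(z)$.

It follows that $\tilde f=h\circ f-r\langle v,\cdot\rangle$ satisfies $B_v(\tilde f)\subset E_2$. Moreover, $\tilde f$ is continuous at each point of $E_2$. By Theorem 3.2, it is $v$-nonincreasing. But $\tilde f(x+tv)-\tilde f(x)=|G|-rt>0$, a contradiction. ∎

COROLLARY 5.4. *Let $f:U\to(-\infty,\infty]$ be lower semicontinuous with nonempty domain. Let $E\subset\operatorname{dom}f$ be a set of continuity points that is countable or, more generally, such that $f(E)$ has measure zero.*

*(a) Let $K$ be a cone. Suppose that for each $x\in\operatorname{dom}f\setminus E$ there is a set $\Lambda_x$ with $K\subset\overline{\operatorname{co}}(\operatorname{cone}\Lambda_x)$ on which $\underline Df(x;\cdot)\le0$. Then $f$ is $K$-nonincreasing.*

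*(b) Let $C\ge0$. Suppose that for each $x\in\operatorname{dom}f\setminus E$ there is a set $\Lambda_x$ whose closed convex hull contains the unit ball and on which $\underline Df(x;\cdot)\le C$. Then $f$ is Lipschitz of rank $C$.*

PROOF. Let $x\in\operatorname{dom}f\setminus E$ and $\xi\in\partial^+f(x)$. By (5.1), $\xi\in K^*$ in case (a), and $\|\xi\|\le C$ in case (b). Apply Theorem 5.3 with $E_1=E$ and $E_2=\emptyset$. In case (a) take $r=0$ and $v\in K$; in case (b) take $r=C$ and $v$ arbitrary. ∎

REMARK 5.5. Theorems 3.2 and 4.2 remain true, with the same classes of sets, when $\partial^\pi$ is replaced by the Fréchet subdifferential. Sufficiency follows because that subdifferential contains $\partial^\pi$. The counterexamples still apply: Proposition 2.5(b) also excludes Fréchet subgradients, and off $\bar D$ the functions have nonpositive derivate in the direction $v$.

REMARK 5.6. We have not characterized the exceptional sets of a single cone that is not a ray, and these can be more numerous. Take $H=U=K=\mathbb R^2$. Let $T$ be a countable dense subset of the Cantor set consisting of two-sided limit points, and let $E=T\times\mathbb Q$. The set $T\times\mathbb R$ shows that $E$ is not weakly $v$-scattered for any nonvertical $v$.

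Nevertheless, a continuous $f$ with $\partial^\pi f\subset\{0\}$ off $E$ is constant. Indeed, by Theorem 2.1 it is constant on each strip over a complementary interval of the Cantor set. By continuity it then depends only on the first variable. The set where $\partial^\pi f\not\subset\{0\}$ is thus a union of vertical lines contained in $E$, so it is empty, and Theorem 2.1 applies.
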